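# Existence of Optimal Controls for Implicit Sweeping Processes and Acute-Angled Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when optimal control problems for the implicit sweeping process $\dot x\in g(t,x)+u-N(A\dot x+h(t,x);C)$, $u\in U$, are guaranteed to have solutions. Here $A$ is symmetric positive definite, $C\subset\mathbb R^n$ is a fixed closed convex set with nonempty interior, and $U$ is compact. We consider continuous costs that depend on the state and, convexly, on the velocity. Solutions exist for all such costs and all Lipschitzian $g,h$ if and only if $U$ is convex and contains its shadow along each regular normal of $C$. We classify the triples $(A,C,U)$ with this property. If $C$ is bounded and $U$ has interior points, the property means that $C$ is an orthogonal product of nonobtuse simplices in the metric of $A^{-1}$ and $AU$ is a product of negative homothets of the same simplices. When the property fails, some problem with affine $g,h$ and a quadratic cost has no local minimizer. If in addition $U$ is a convex body, there is an unsolvable problem that remains so under small perturbations of the dynamics and the running cost. We also characterize the control costs that preserve existence. For bounded $C$, only constants do.

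## 1 Introduction and Problem Formulation

The sweeping process of Moreau [14] describes a point that is kept in a convex set by a normal reaction. Existence of optimal controls for its perturbed version $\dot x\in f(t,x,u)-N(x;C)$ is well understood. The essential hypothesis on the dynamics is the convexity of $f(t,x,U)$, and without it one relaxes the problem by convexifying this set; see [5, 6, 10]. The shape of the convex set $C$ plays no role, since the sum of a convex set and a normal cone is convex.

In the *implicit* sweeping process of Adly and Haddad [1], the normal cone is taken at a point that depends on the velocity. Jourani and Vilches [13] reduced such processes to differential equations. Recently, Dang, Mordukhovich, and Nguyen [9] studied their optimal control by measurable controls, with the aim of obtaining necessary conditions. They define the relaxed problem by replacing $U$ with its convex hull [9, Definition 2.1(iii)], and the proof of [9, Theorem 3.4] treats weak limits of discrete processes as feasible for it. For convex $U$, this presupposes that no relaxation is needed. We ask when that is true.

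Consider the following problem $(P)$: minimize

$$J[x,u]:=\varphi(x(T))+\int_0^T\ell\big(t,x(t),\dot x(t)\big)\,dt \tag{1.1}$$

subject to

$$\dot x(t)\in g(t,x(t))+u(t)-N\big(A\dot x(t)+h(t,x(t));C\big),\qquad u(t)\in U\quad\text{a.e. on }[0,T], \tag{1.2}$$

and $x(0)=x_0\in C$. Here $N(\cdot;C)$ is the normal cone of convex analysis. A perturbation $g(t,x)+Bu$ is covered by replacing $U$ with $BU$. We call $(A,C,U)$ the *structure* of the problem and $(g,h,x_0,\varphi,\ell)$ its *data*.

The velocity set of (1.2) is an affine image of the metric projection onto $C$ of a translate of $AU$. The projection flattens the part of this translate lying outside $C$ onto the boundary of $C$, where it may protrude beyond the part lying inside. Thus a convex control set can produce a nonconvex velocity set.

The main goal of this paper is to find all structures for which $(P)$ is solvable for all data. Theorem 4.1 shows that they are the *compatible* ones of Definition 2.2, and Theorem 3.4 classifies them. The condition is very restrictive. If $U$ has interior points, then $C$ must be a polyhedron whose facet normals satisfy

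$$\langle Ax_*^i,x_*^j\rangle\le0\qquad(i\ne j). \tag{1.3}$$

If $C$ is also bounded, then compatibility holds precisely when (1.3) is satisfied and

$$U=\{u\mid\langle Ax_*^j,u\rangle\ge b_j,\ j=1,\dots,s\} \tag{1.4}$$

for some numbers $b_j$. All three examples in [9] are compatible, but a slight rotation of their control set destroys this property.

The Filippov–Cesari theory [7] yields existence once the velocity sets are convex, but does not say when they are. To our knowledge, this has not been determined for implicit sweeping processes. The works on their control [9], and on the control of the related linear complementarity systems [18], concentrate on necessary conditions.

Our arguments draw on several earlier ideas. The link between invariance under a resolvent and an angle condition goes back to Brézis [4, Chapter IV], and Theorem 3.3 adapts it to translates. Pairwise nonacute normals appear in the description of isotone projection cones by Isac and Németh [12]; see also [15]. Polytopes with such normals were classified by Coxeter [8]. These results do not concern the convexity of projected sets.

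The paper is organized as follows. Section 2 contains the assumptions and the notion of compatibility. Section 3 solves the geometric problem. Section 4 characterizes existence, with and without a control cost, and Section 5 shows that nonexistence is robust. Examples and concluding remarks are given in Sections 6 and 7.

## 2 Standing Assumptions and Basic Notions

Fix $T>0$. The following assumptions are in force throughout.

- **(H1)** The matrix $A$ is symmetric positive definite, $C\subset\mathbb R^n$ is closed and convex with $\operatorname{int}C\neq\emptyset$, and $U\subset\mathbb R^n$ is nonempty and compact.
- **(H2)** The mappings $g,h$ are continuous, are Lipschitzian in $x$ on bounded sets uniformly in $t$, and have at most linear growth in $x$.
- **(H3)** The functions $\varphi,\ell$ are continuous, and $\ell(t,x,\cdot)$ is convex.

A *feasible process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies (1.2) and $x(0)=x_0$. As in [9], it is a *local minimizer* if it is optimal among the feasible processes close to it in $W^{1,2}\times L^2$.

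Let $X$ be $\mathbb R^n$ with the inner product $(y|y'):=\langle A^{-1}y,y'\rangle$ and the associated norm $|\cdot|$. We keep $\|\cdot\|$ and $\mathbb B$ for the standard norm and unit ball. The normal cone in $X$ to a convex set $\Omega$ is $N_\Omega(y)=AN(y;\Omega)$. Let $P$ be the metric projection onto $C$ in $X$, and put

$$K:=AU,\qquad W(z):=P(K+z),\qquad \zeta(t,x):=Ag(t,x)+h(t,x).$$

The following reduction is in substance that of [13].

**Lemma 2.1.** *The inclusion in (1.2) is equivalent to $A\dot x+h(t,x)=P(Au+\zeta(t,x))$. The feasible trajectories are the solutions of*

$$\dot x\in F(t,x):=A^{-1}\big(W(\zeta(t,x))-h(t,x)\big),\qquad x(0)=x_0. \tag{2.1}$$

*Proof.* Put $w:=A\dot x+h(t,x)$. Multiplying the inclusion by $A$ turns it into $Au+\zeta-w\in N_C(w)$, which means $w=P(Au+\zeta)$. The second assertion follows from Filippov's selection lemma. ∎

The mapping $F$ is compact-valued, continuous, locally Lipschitzian in $x$, and of linear growth. Hence the following classical facts apply.

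- **(F1)** The solutions of $\dot x\in\operatorname{co}F(t,x)$, $x(0)=x_0$, are equi-Lipschitzian and form a compact subset of $C([0,T];\mathbb R^n)$. This subset is the closure of the solution set of (2.1) [2, Chapter 2].
- **(F2)** The functional (1.1) is lower semicontinuous along uniformly convergent equi-Lipschitzian sequences [7, Chapter 10].

A vector $a\ne0$ is a *regular normal* of $C$ if $N(c;C)=\mathbb R_+a$ for some $c\in C$. For a polyhedron, these are the facet normals. The set $C$ is the intersection of its supporting half-spaces with regular normals [16, Theorem 18.8].

**Definition 2.2.** For $a\neq0$, the *shadow mapping* is

$$S_a(u):=u-\frac{\langle Aa,u\rangle-\min_{u'\in U}\langle Aa,u'\rangle}{\langle Aa,a\rangle}\,a .$$

The structure $(A,C,U)$ is *compatible* if $U$ is convex and $S_a(U)\subset U$ for every regular normal $a$ of $C$.

Thus $S_a$ moves a control in the direction $-a$ of the reaction until it reaches a supporting hyperplane of $U$.

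To express this in $X$, let $\mathcal N$ be the set of unit vectors $\nu=Aa/|Aa|$, where $a$ is a regular normal of $C$. For any unit vector $\nu\in X$, put

$$b(\nu):=\min_{k\in K}(\nu|k),\qquad \rho_\nu(y):=y-\big[(\nu|y)-b(\nu)\big]\nu .$$

Then $\rho_\nu(Au)=AS_a(u)$ for $\nu=Aa/|Aa|$. So compatibility means that $K$ is convex and $\rho_\nu(K)\subset K$ for all $\nu\in\mathcal N$.

## 3 Convexity of the Velocity Sets

In this section, angles and orthogonality refer to $X$. Let $Z_0:=\operatorname{int}C-K$. This is the open set of shifts $z$ for which $K+z$ meets $\operatorname{int}C$. The projection fixes the points of $C$ and sends all other points to its boundary, so

$$W(z)\supset C\cap(K+z),\qquad W(z)\cap\operatorname{int}C=(K+z)\cap\operatorname{int}C. \tag{3.1}$$

**Lemma 3.1.** *Let $Z\subset Z_0$ be open, and let $W(z)$ be convex for all $z\in Z$. Then:*

*(i) $W(z)=C\cap(K+z)$ for all $z\in Z$.*

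*(ii) If $c\in C$, $k\in K$, $c-k\in Z$, and $\nu\in N_C(c)$, then $k-t\nu\in K$ for all small $t>0$.*

*Proof.* (i) Take $y\in(K+z)\cap\operatorname{int}C$ and $w\in W(z)$. The segment $[y,w)$ lies in $W(z)\cap\operatorname{int}C$, and hence in $K+z$ by (3.1). Since $K$ is closed, $w\in K+z$.

(ii) For small $t>0$ we have $z:=c-k+t\nu\in Z$ and $P(k+z)=P(c+t\nu)=c$. By (i), $c\in K+z$, that is, $k-t\nu\in K$. ∎

**Lemma 3.2.** *If $W(z)$ is convex for all $z\in Z_0$, then $K$ is convex.*

*Proof.* Given $k\in K$, choose $z$ with $k+z\in\operatorname{int}C$. By Lemma 3.1(i), $K\cap(C-z)$ is a convex neighborhood of $k$ in $K$. A closed, connected, locally convex subset of $\mathbb R^n$ is convex by the Tietze–Nakajima theorem [17]. It remains to prove that $K$ is connected.

Suppose that $K$ is the union of disjoint nonempty compact sets $K_1,K_2$, and let $k_i\in K_i$ realize their distance. Choose $z$ with $k_1+z\in\operatorname{int}C$. The set $W(z)\subset K+z$ is connected and contains $k_1+z$, so it lies in $K_1+z$. Hence $w:=P(k_2+z)\in K_1+z$. By (3.1), an interior point of $C$ is the projection only of itself, so $w\neq k_1+z$. Uniqueness of the nearest point gives $|k_2+z-w|<|k_2-k_1|$, contrary to the choice of $k_1,k_2$. ∎

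We first give a criterion for a prescribed range of shifts.

**Theorem 3.3.** *Let $K$ be convex, and let $Z\subset Z_0$ be open. The following are equivalent:*

*(a) $W(z)$ is convex for all $z\in Z$.*

*(b) $W(z)=C\cap(K+z)$ for all $z\in Z$.*

*(c) $(\nu|\mu)\ge0$ whenever $c\in C$, $k\in K$, $c-k\in Z$, $\nu\in N_C(c)$, and $\mu\in N_K(k)$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Lemma 3.1(ii).

Assume (c), and take $z\in Z$ and $y\in K+z$. Let $w$ be the point of $C\cap(K+z)$ nearest to $y$. Since $K+z$ meets $\operatorname{int}C$, the intersection rule [16, Corollary 23.8.1] gives $y-w=\nu+\mu$ with $\nu\in N_C(w)$ and $\mu\in N_K(w-z)$. Using $y\in K+z$ and then (c), we get

$$0\ge(\mu|y-w)=(\mu|\nu)+|\mu|^2\ge|\mu|^2 .$$

Thus $y-w\in N_C(w)$, and so $Py=w\in K+z$. This proves (b). ∎

The next theorem is the classification. Let $E$ be the linear span of $K-K$.

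**Theorem 3.4.** *The following are equivalent:*

*(a) $W(z)$ is convex for all $z\in X$.*

*(b) $W(z)$ is convex for all $z\in Z_0$.*

*(c) The structure $(A,C,U)$ is compatible.*

*(d) The set $K$ is convex, $\mathcal N\subset E\cup E^\perp$, and $\mathcal N\cap E$ is a finite set $\{\nu_1,\dots,\nu_s\}$ with $(\nu_i|\nu_j)\le0$ for $i\ne j$. Moreover, with $R:=\sum_j\mathbb R_+\nu_j$,*

$$K=(K-R)\cap\{y\mid(\nu_j|y)\ge b(\nu_j),\ j=1,\dots,s\}. \tag{3.2}$$

*In this case, denoting by $\pi$ the metric projection onto $C-K$, we have*

$$W(z)=C\cap\big(K+\pi(z)\big)\qquad\text{for all }z\in X, \tag{3.3}$$

*and $R=E$ if $C$ is bounded.*

*Proof.* The implication (a)⇒(b) is trivial.

**Step 1: (b) implies (c).** The set $K$ is convex by Lemma 3.2. Let $\nu\in\mathcal N$, and take $c\in C$ with $N_C(c)=\mathbb R_+\nu$. We claim that $c-k\in Z_0$ for every $k\in K$ with $(\nu|k)>b(\nu)$. Otherwise we can separate $C$ from $K+c-k$, so there is $\nu'\neq0$ with

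$$(\nu'|c')\le(\nu'|k'+c-k)\qquad\text{for all }c'\in C,\ k'\in K .$$

Taking $k'=k$ shows that $\nu'$ is a positive multiple of $\nu$. Taking $c'=c$ then gives $(\nu|k)=b(\nu)$, a contradiction.

By Lemma 3.1(ii), every such $k$ can therefore be moved a little in the direction $-\nu$ within $K$. Now let $k\in K$ be arbitrary, and take the largest $t\geq0$ with $k-t\nu\in K$. Then $(\nu|k-t\nu)=b(\nu)$, which says that $\rho_\nu(k)=k-t\nu\in K$.

**Step 2: (c) implies (d).** If $\nu\in\mathcal N\setminus E^\perp$, then $(\nu|k)>b(\nu)$ for some $k\in K$. The vector $k-\rho_\nu(k)\in E$ is a nonzero multiple of $\nu$, so $\nu\in E$.

Let $\nu,\mu\in E$ be unit vectors such that $\rho_\nu$ and $\rho_\mu$ map $K$ into itself, and suppose that $(\nu|\mu)>0$. For $k\in K$, put $k':=\rho_\mu(k)\in K$. Then

$$b(\mu)\le\big(\mu\,\big|\,\rho_\nu(k')\big)=b(\mu)-\big[(\nu|k')-b(\nu)\big](\nu|\mu),$$

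which forces $(\nu|k')=b(\nu)$. On the other hand,

$$(\nu|k')=\big(\nu-(\nu|\mu)\mu\,\big|\,k\big)+b(\mu)(\nu|\mu).$$

Hence the vector $\nu-(\nu|\mu)\mu\in E$ defines a constant functional on $K$. It must vanish, and so $\nu=\mu$. Thus distinct elements of $\mathcal N\cap E$ have nonpositive inner product. Their mutual distances are at least $\sqrt2$, so there are finitely many of them.

The inclusion "⊂" in (3.2) is obvious. Let $y$ belong to the right-hand side. Among the representations $y=k-\sum_j\lambda_j\nu_j$ with $k\in K$ and $\lambda_j\ge0$, choose by compactness one that minimizes $\sum_j\lambda_j$. If $y\ne k$, then

$$0<|k-y|^2=\sum_j\lambda_j(\nu_j|k-y).$$

So for some $j$ we have $\lambda_j>0$ and $(\nu_j|k)>(\nu_j|y)\ge b(\nu_j)$. By (c), $k-t\nu_j\in K$ for small $t>0$. Replacing $(k,\lambda_j)$ with $(k-t\nu_j,\lambda_j-t)$ contradicts minimality. Hence $y=k\in K$.

**Step 3: (d) implies (3.3) for $z\in C-K$.** Fix $y_0\in C\cap(K+z)$ and let $y\in K+z$. Put $c_j:=\max_{c\in C}(\nu_j|c)$, and let $w$ be the projection of $y$ onto the polyhedron $\{y'\mid(\nu_j|y')\le c_j,\ j=1,\dots,s\}$, which contains $C$. Then

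$$w=y-\sum_j\lambda_j\nu_j,\qquad\lambda_j\ge0,\qquad\lambda_j\big[(\nu_j|w)-c_j\big]=0 .$$

Since $w-y_0\in E$, the point $w$ also satisfies the supporting inequalities of $C$ with normals in $\mathcal N\cap E^\perp$. Hence $w\in C$, and so $w=Py$.

If $\lambda_j=0$, then $(\nu_j|w)\ge(\nu_j|y)$, because $(\nu_i|\nu_j)\le0$ for $i\neq j$. If $\lambda_j>0$, then $(\nu_j|w)=c_j\ge(\nu_j|y_0)$. In both cases $(\nu_j|w-z)\ge b(\nu_j)$. Since also $w-z\in K-R$, formula (3.2) gives $w\in K+z$. Together with (3.1), this proves $W(z)=C\cap(K+z)$.

**Step 4: Arbitrary shifts.** We use the displacement vector of two convex sets, as in [3]. The set $C-K$ is closed and convex. Put $z':=\pi(z)$ and $d:=z-z'$, so that

$$(d|c-k'-z')\le0\qquad\text{for all }c\in C,\ k'\in K .$$

Take $k\in K$ and $w:=P(k+z')$. By Step 3, we may choose $k'=w-z'$ in this inequality, which yields $d\in N_C(w)$. Therefore $k+z-w=(k+z'-w)+d\in N_C(w)$, that is, $P(k+z)=w$. Thus $W(z)=W(z')$, which proves (3.3) and hence (a).

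Finally, suppose that $e\in E$ satisfies $(\nu_j|e)\le0$ for all $j$. Then $(\nu|e)\le0$ for all $\nu\in\mathcal N$, so $e$ is a recession direction of $C$. If $C$ is bounded, the polar of $R$ in $E$ is therefore $\{0\}$, and $R=E$. ∎

**Corollary 3.5.** *Let $U$ have nonempty interior.*

*(i) If $(A,C,U)$ is compatible, then $C$ is a polyhedron whose facet normals $x_*^1,\dots,x_*^s$ satisfy (1.3). If moreover $U$ is centrally symmetric, then equality holds in (1.3) for all nonparallel pairs.*

*(ii) Let $C$ be bounded. Then $(A,C,U)$ is compatible if and only if $C$ is a polytope satisfying (1.3) and $U$ has the form (1.4). Equivalently, there is an orthogonal decomposition $X=X_1\oplus\dots\oplus X_m$ such that*

$$C=\Delta_1+\dots+\Delta_m,\qquad AU=y_0-(\lambda_1\Delta_1+\dots+\lambda_m\Delta_m),$$

*where $y_0\in X$, $\lambda_i>0$, and $\Delta_i$ is a full-dimensional simplex in $X_i$ without obtuse dihedral angles.*

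*Proof.* (i) Here $E=X$ and $(Ax_*^i|Ax_*^j)=\langle Ax_*^i,x_*^j\rangle$, so the first assertion is contained in Theorem 3.4(d). If $K$ is centrally symmetric, it is also invariant under $\rho_{-\nu_j}$. The argument of Step 2 then applies to the pair $\nu_i,-\nu_j$.

(ii) If the structure is compatible, then $R=X$ and (3.2) becomes (1.4). Conversely, assume (1.3) and (1.4). Moving $u\in U$ along $-x_*^j$ does not decrease $\langle Ax_*^i,u\rangle$ for $i\neq j$. So $u$ stays in $U$ until the $j$th inequality becomes active. Thus $b_j=\min_{u\in U}\langle Ax_*^j,u\rangle$ and $S_{x_*^j}(U)\subset U$.

By Coxeter's theorem [8], a full-dimensional Euclidean polytope whose distinct facet normals have nonpositive inner products is an orthogonal product of simplices. Condition (1.4) says that $AU$ is the corresponding product of simplices with the opposite facet normals. Two simplices with opposite facet normals are negatively homothetic. ∎

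**Remark 3.6.** In general, Theorem 3.4(d) splits $C$ into an acute-angled polyhedron in $E$ and a convex factor in $E^\perp$, on which there is no further restriction. When $A=I$, $C$ is the nonpositive orthant, and $K$ is a convex body, (3.2) says that $K$ is a translate of an anti-blocking set in the sense of Fulkerson [11].

## 4 Existence of Optimal Solutions

This section shows that compatibility is both sufficient and necessary for existence.

**Theorem 4.1.** *Under (H1), the following are equivalent, where the data range over those satisfying (H2), (H3), and $x_0\in C$:*

*(a) The structure $(A,C,U)$ is compatible.*

*(b) For all $g,h,x_0$, the set of feasible trajectories is closed under uniform convergence.*

*(c) Problem $(P)$ has an optimal solution for all data.*

*(d) Problem $(P)$ has a local minimizer whenever $h(t,x)=x$, $g$ is an affine function of $x$ alone, $\varphi=0$, and $\ell=\|x-x_0\|^2$.*

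*If $U$ is convex, these assertions are also equivalent to:*

*(e) Problem $(P)$ has an optimal solution whenever $\ell=0$, $\varphi$ is linear, and $g,h$ are smooth, bounded, and autonomous.*

*Proof.* If (a) holds, then $F$ is convex-valued by Theorem 3.4, and (b) follows from (F1). By (F1) and (F2), (b) implies (c), which in turn implies (d) and (e). Now suppose that (a) fails, and use Theorem 3.4 to fix $z$ such that $W:=W(z)$ is not convex. We show that (d) fails, and that (e) fails if $U$ is convex.

**Step 1: Chattering.** Given $h$, choose $g:=A^{-1}(z-h)$. By Lemma 2.1, the dynamics become

$$A\dot x+h(t,x)=w(t):=P(Au(t)+z)\in W. \tag{4.1}$$

Fix a convex combination $\bar w=\sum_i\theta_iP(Au_i+z)$ with $u_i\in U$. Fix also $\varepsilon\in(0,1]$ and a control $\hat u$, with corresponding functions $\hat w$ and $\hat x$. Divide $[0,T]$ into $k$ equal intervals. In each of them, put $u^k:=u_i$ on successive subintervals of relative lengths $\varepsilon\theta_i$, and put $u^k:=\hat u$ on the remainder. Then

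$$\|u^k-\hat u\|_{L^2}^2\le\varepsilon T(\operatorname{diam}U)^2,\qquad w^k\rightharpoonup(1-\varepsilon)\hat w+\varepsilon\bar w\ \text{ in }L^2. \tag{4.2}$$

By the Arzelà–Ascoli theorem and uniqueness, the trajectories $x^k$ converge uniformly to the solution of $A\dot x+h(t,x)=(1-\varepsilon)\hat w+\varepsilon\bar w$, $x(0)=x_0$.

**Step 2: Failure of (d).** Take $\bar w\in\operatorname{co}W\setminus W$, $x_0:=\bar w\in C$, and $h(t,x):=x$. Every feasible process $(\hat x,\hat u)$ has positive cost, since $\hat x\equiv x_0$ would give $\hat w=\bar w\notin W$.

The equation $A\dot x+x=w$ is linear, so $x^k\to(1-\varepsilon)\hat x+\varepsilon x_0$. Consequently,

$$J[x^k,u^k]\to(1-\varepsilon)^2J[\hat x,\hat u]<J[\hat x,\hat u].$$

By (4.2), the Lipschitz continuity of $P$, and Gronwall's lemma, the $W^{1,2}\times L^2$ distance from $(x^k,u^k)$ to $(\hat x,\hat u)$ is $O(\sqrt\varepsilon)$, uniformly in $k$. Since $\varepsilon$ is arbitrary, $(\hat x,\hat u)$ is not a local minimizer.

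**Step 3: A boundary point of $\operatorname{co}W$ outside $W$.** From now on, let $U$ be convex. Take $q\in\operatorname{co}W\setminus W$. Then $q\in C$, and so $q\notin K+z$ by (3.1). Choose $\mu$ with $(\mu|y-q)<0$ for all $y\in K+z$. Let $\bar w:=q+\tau\mu$, where $\tau\ge0$ is the largest number for which this point lies in $\operatorname{co}W$.

We claim that $\bar w\notin W$. This is clear if $\tau=0$. Suppose that $\tau>0$ and $\bar w=Py$ with $y\in K+z$. Then $(y-\bar w|q-\bar w)\le0$, that is, $(\mu|y-\bar w)\ge0$. This gives $(\mu|y-q)\ge\tau|\mu|^2>0$, a contradiction.

Since $\bar w$ is a boundary point of $\operatorname{co}W$, there is $p$ with $|p|=1$ and $(p|w-\bar w)\le0$ for all $w\in W$.

**Step 4: Failure of (e).** Fix any $x_0\in C$, and put

$$e:=A(x-x_0),\qquad\beta(e):=\frac{|e|^2}{1+|e|^2},\qquad h(x):=\bar w+\beta(e)p,\qquad\varphi(x):=-\langle p,x\rangle .$$

Equation (4.1) reads $\dot e=w-\bar w-\beta(e)p$, so $(p|\dot e)\le-\beta(e)$. Hence

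$$J[x,u]-\varphi(x_0)=-(p|e(T))\ge\int_0^T\beta(e(t))\,dt\ge0 .$$

The value $\varphi(x_0)$ could be attained only with $e\equiv0$, and thus with $w=\bar w\notin W$. On the other hand, Step 1 with $\varepsilon=1$ gives $e^k\to0$ uniformly. So the infimum equals $\varphi(x_0)$ and is not attained. ∎

**Remark 4.2.** The proof of sufficiency uses compatibility only through the convexity of the velocity sets. It therefore covers the dynamics of [9] with costs satisfying (H3), under the following assumptions:

- $f(t,x,u)$ is continuous and satisfies (H2) uniformly over a compact control set $U$;
- $C(t)=\{w\mid\langle x_*^j,w\rangle\le c_j(t),\ j=1,\dots,s\}$ has interior points, and the functions $c_j$ are continuous;
- $(A,C(t),f(t,x,U))$ is compatible for all $(t,x)$.

For explicit sweeping processes, adding a convex control cost does not affect existence. The implicit case is different. For a continuous function $\psi\colon U\to\mathbb R$, let $(P_\psi)$ be problem $(P)$ with $\int_0^T\psi(u(t))\,dt$ added to the cost.

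**Theorem 4.3.** *Problem $(P_\psi)$ has an optimal solution for all data if and only if $(A,C,U)$ is compatible, $\psi$ is convex, and*

$$\psi(S_a(u))\le\psi(u)\qquad\text{for all }u\in U\text{ and all regular normals }a\text{ of }C. \tag{4.3}$$

*If $C$ is bounded, these conditions force $\psi$ to be constant.*

*Proof.* Fix $M>\max_U\psi$, and consider the following structure in $\mathbb R^{n+1}$:

$$\tilde A:=\operatorname{diag}(A,1),\qquad\tilde C:=C\times\mathbb R,\qquad\tilde U:=\{(u,\sigma)\mid u\in U,\ \psi(u)\le\sigma\le M\}.$$

The regular normals of $\tilde C$ are the vectors $(a,0)$, and their shadow mappings are $(u,\sigma)\mapsto(S_a(u),\sigma)$. So the conditions of the theorem say exactly that this structure is compatible. If they hold, adjoin a state $y$ with $\dot y=\sigma$ and $y(0)=0$, and use the terminal cost $\varphi(x)+y$. Theorem 4.1 then provides a solution of $(P_\psi)$.

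If they fail, Theorem 3.4 gives $z$ for which the compact set

$$\tilde W:=\{(P(Au+z),\sigma)\mid(u,\sigma)\in\tilde U\}$$

is not convex. As $\tilde W$ is closed, there is a point $(\bar w,\sigma_0)\notin\tilde W$ in the relative interior of $\operatorname{co}\tilde W$. Then $\bar w$ lies in the relative interior of the domain of the convex function

$$\phi(w):=\min\{\sigma\mid(w,\sigma)\in\operatorname{co}\tilde W\}.$$

Hence there is an affine function $\gamma\le\phi$ with $\gamma(\bar w)=\phi(\bar w)\le\sigma_0$.

Take $h(t,x):=x$, $g$ as in (4.1), $x_0:=\bar w$, $\varphi:=0$, and $\ell(t,x,v):=\|x-\bar w\|^2-\gamma(Av+x)$. The cost of a feasible process is

$$\int_0^T\Big(\|x(t)-\bar w\|^2+\big[\psi(u(t))-\gamma(w(t))\big]\Big)dt,$$

and both terms of the integrand are nonnegative. Zero cost would give $w(t)=\bar w$ and $\psi(u(t))=\gamma(\bar w)\le\sigma_0\le M$ a.e. This would mean $(\bar w,\sigma_0)\in\tilde W$, so zero is not attained.

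Now write $(\bar w,\phi(\bar w))$ as a convex combination, with weights $\theta_i$, of points $(P(Au_i+z),\sigma_i)\in\tilde W$. Chattering among the $u_i$, as in (4.2) with $\varepsilon=1$, makes the cost converge to

$$T\Big(\sum_i\theta_i\psi(u_i)-\gamma(\bar w)\Big)\le0 .$$

Thus the infimum is zero, and there is no optimal solution.

Finally, let $C$ be bounded and let the conditions hold. Since $R=E$, formula (3.2) for $\tilde K:=\tilde A\tilde U$ reads

$$\tilde K=\big(\tilde K-E\times\{0\}\big)\cap\{(y,\sigma)\mid(\nu_j|y)\ge b(\nu_j),\ j=1,\dots,s\}.$$

For any $u,u'\in U$, the point $(Au',\psi(u))$ belongs to the right-hand side. Hence $\psi(u')\le\psi(u)$, and $\psi$ is constant. ∎

For instance, the energy $\psi(u)=\|u\|^2$ violates (4.3) at $u=0$ whenever $0\in\operatorname{int}U$ and $C\ne\mathbb R^n$.

The last result of this section concerns one given system. It shows that the normal cone can then be replaced by a mixed constraint.

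**Proposition 4.4.** *Let $U$ be convex, and suppose that $\zeta(t,x(t))\in Z$ along all feasible trajectories, where one of the following holds:*

*(i) $Z\subset Z_0$ is open and satisfies condition (c) of Theorem 3.3;*

*(ii) $Z=C-K$, and $(A,C,U)$ is compatible.*

*Then the feasible trajectories are exactly the solutions of*

$$\dot x-g(t,x)\in U,\qquad A\dot x+h(t,x)\in C,\qquad x(0)=x_0, \tag{4.4}$$

*and $(P)$ has an optimal solution. If $g,h$ are affine in $x$, the feasible trajectories form a convex set.*

*Proof.* Any solution of (4.4) is feasible, with zero reaction. Conversely, in both cases $W(z)=C\cap(K+z)$ on $Z$, so (2.1) implies (4.4). Since $U$ and $C$ are closed and convex, (4.4) is preserved under uniform convergence of states together with weak convergence of velocities. Existence now follows from (F1) and (F2). The last assertion is clear from (4.4). ∎

## 5 Robust Nonexistence of Optimal Solutions

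The data in the proof of Theorem 4.1 were finely tuned. We now show that, for solid convex control sets, nonexistence does not depend on such tuning. Let $d_H$ denote the Hausdorff distance.

**Theorem 5.1.** *Let $U$ be convex with nonempty interior, and let $(A,C,U)$ be incompatible. Then there are $x_*\in\operatorname{int}C$, $g_*\in\mathbb R^n$, and $\varepsilon>0$ with the following property. Consider any problem $(P)$, with structure $(A',C',U')$, that satisfies (H1), (H2), and these three conditions:*

*(i) $\|A'-A\|$, $d_H(C',C)$, $d_H(U',U)$, and $\|x_0-x_*\|$ are at most $\varepsilon$.*

*(ii) $\|g(t,x)-g_*\|\le\varepsilon$ and $\|h(t,x)-x\|\le\varepsilon$ whenever $\|x-x_*\|\le1$.*

*(iii) $\varphi=0$ and $\ell=\|x-x_*\|^2+\delta(t,x)$, where $\delta$ is a $\mathcal C^2$ function whose gradient and Hessian have norms at most $\varepsilon$.*

*Then this problem has no optimal solution.*

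*Proof.* **Step 1: A hole in the velocity set.** By Theorem 3.4, $W(z)$ is nonconvex for some $z\in Z_0$, and it has interior points by (3.1). The set $\operatorname{co}W(z)$ is the closure of its interior, while $W(z)$ is closed. So we can choose

$$x_*\in\operatorname{int}\operatorname{co}W(z)\setminus W(z),\qquad g_*:=A^{-1}(z-x_*).$$

For the unperturbed system, the velocity set at $x_*$ is $A^{-1}(W(z)-x_*)$. It omits the origin, and its convex hull contains the origin in its interior.

The projection $P$ depends continuously on $(A,C)$, uniformly on bounded sets. Thus the velocity set depends continuously, in the Hausdorff distance, on $A,C,U$ and on the values of $g,h$. Hence there is $r\in(0,1)$ such that, for all small $\varepsilon$, the perturbed velocity sets satisfy

$$F(t,x)\cap r\mathbb B=\emptyset,\qquad r\mathbb B\subset\operatorname{co}F(t,x)\qquad\text{whenever }\|x-x_*\|\le r. \tag{5.1}$$

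Fix such an $\varepsilon$ with $\varepsilon<\min\{r/4,\,rT/9\}$.

The Hessian of $\ell(t,\cdot)$ lies between $I$ and $3I$. So this function has a unique minimizer $\xi(t)$, and

$$\tfrac12\|x-\xi(t)\|^2\le\ell(t,x)-\ell(t,\xi(t))\le\tfrac32\|x-\xi(t)\|^2. \tag{5.2}$$

The equation $2(\xi-x_*)+\nabla_x\delta(t,\xi)=0$ and the implicit function theorem show that $\xi$ is $\mathcal C^1$, with $\|\xi-x_*\|\le\varepsilon/2$ and $\|\dot\xi\|\le\varepsilon$.

**Step 2: A comparison estimate.** Suppose that $\bar x$ is an optimal trajectory. Put

$$e:=\bar x-\xi,\qquad Q(\tau):=\int_\tau^T\|e(t)\|^2dt .$$

Note that $\|e(0)\|\le3\varepsilon/2\le r/2$.

Let $\tau$ be such that $\|e(\tau)\|\le r/2$. Define an arc $y$ that equals $\bar x$ on $[0,\tau]$. After time $\tau$, let $y-\xi$ move from $e(\tau)$ straight to the origin at speed $r/2$ and then stay there. On $[\tau,T]$ we have $\|y-x_*\|\le r$ and $\|\dot y\|\le r$. By (5.1), $y$ solves the convexified inclusion.

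By (F1), $y$ is a uniform limit of feasible trajectories, so its cost is not smaller than that of $\bar x$. Using (5.2), we obtain

$$Q(\tau)\le3\int_\tau^T\|y-\xi\|^2dt\le\kappa\|e(\tau)\|^3,\qquad\kappa:=2/r. \tag{5.3}$$

The resulting bound $Q(\tau)\le\kappa\|e(\tau)\|^3$ also holds when $\|e(\tau)\|>r/2$, since then $Q(\tau)\le Q(0)\le\kappa\|e(0)\|^3\le\kappa\|e(\tau)\|^3$.

**Step 3: Arrival in finite time.** It follows that $\dot Q=-\|e\|^2\le-(Q/\kappa)^{2/3}$. Hence $\frac{d}{dt}Q^{1/3}\le-\frac13\kappa^{-2/3}$ as long as $Q>0$. Therefore $Q$ vanishes no later than at time

$$3\kappa^{2/3}Q(0)^{1/3}\le3\kappa\|e(0)\|\le9\varepsilon/r<T .$$

So $\bar x=\xi$ on a final interval of positive length. On this interval $\|\bar x-x_*\|\le r$ and $\dot{\bar x}=\dot\xi\in r\mathbb B$, which contradicts the first relation in (5.1). ∎

## 6 Examples

The first example is a modification of those in [9].

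**Example 6.1.** In Examples 7.1–7.3 of [9], $A=I$, $U=[-1,1]^2$, and $C$ is the upper half-plane or the positive quadrant. The shadow mappings are $u\mapsto(u_1,1)$ and $u\mapsto(1,u_2)$, so these structures are compatible. If $U$ is rotated by an angle that is not a multiple of $\pi/2$, its horizontal supporting lines meet it in single points, and compatibility is lost.

For an explicit failure, take

$$A=I,\qquad C=\{w\mid w_2\ge0\},\qquad g=h=0,\qquad x_0=0,\qquad U=\{(\sigma,\sigma)\mid|\sigma|\le1\}.$$

Then $\dot x=(\sigma,\max\{\sigma,0\})$, and therefore

$$J:=\tfrac12x_1(T)-x_2(T)+\int_0^Tx_1^2\,dt=\int_0^T\Big(x_1^2-\tfrac12|\dot x_1|\Big)dt .$$

This is a functional of the classical Bolza type. Its infimum $-T/2$ is not attained.

Controls alternating rapidly between $\sigma=1$ and $\sigma=-1$ converge weakly to zero. Their trajectories converge to $(0,t/2)$, which no control in $U=\operatorname{co}U$ generates. The same arc is the limit of the Euler polygons with $\sigma^i=(-1)^i$. Thus replacing $U$ by its convex hull does not, in general, make limits of discrete trajectories feasible.

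**Example 6.2.** Let $n=2$, let $C$ be bounded, and let $U$ have interior points. By Corollary 3.5, compatibility requires $C$ to be a triangle or a parallelogram. If $C$ is a disc or a hexagon, no choice of $A$ and of such a set $U$ guarantees existence. If $A=I$ and $C$ is an equilateral triangle, the compatible sets $U$ are exactly the translates of $-\lambda C$ with $\lambda>0$. So $U=-C$ gives existence for all data, while $U=C$ gives robust nonexistence.

The last example shows that an individual system may be well behaved although its structure is incompatible.

**Example 6.3.** Let $n\ge2$, $C\neq\mathbb R^n$, $A=\alpha I$, $U=\mathbb B$, $g=0$, $h(t,x)=x$, and $x_0\in\operatorname{int}C$. Since $\alpha\dot x+x\in C$, the state stays in $\operatorname{int}C$. Thus $\zeta=x$ takes values in $Z:=\operatorname{int}C\subset Z_0$.

If $c-k\in Z$ and $\nu\in N_C(c)$, then $(\nu|k)\ge0$. Every $\mu\in N_K(k)$ is a nonnegative multiple of $k$, so condition (c) of Theorem 3.3 holds. By Proposition 4.4, optimal solutions exist for all costs satisfying (H3).

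However, a ball contains none of its shadows, so the structure is incompatible. By Theorem 5.1, adding a suitable constant drift produces a tracking problem without an optimal solution.

## 7 Concluding Remarks

For explicit sweeping processes, a convex control set suffices to avoid relaxation. For the implicit processes (1.2), a guarantee covering all data requires an exact match between the control set and the facets of $C$. When $C$ is bounded and $U$ has interior points, this happens only for products of nonobtuse simplices. Outside the compatible class, the closure of the trajectory set is obtained by convexifying the projected velocity set (2.1), and convexifying $U$ is in general not enough.

The necessity results concern whole classes of data and do not decide the solvability of each individual problem. Further questions include quantitative stability in Corollary 3.5, singular matrices $A$, and controls that act on the set $C$ itself.
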